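# Accelerated Kurdyka-Łojasiewicz Rates of a Momentum Algorithm with Adaptive Step Size for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a minimum with Kurdyka-Łojasiewicz (KŁ) exponent $\theta<1/2$, gradient descent decreases the objective at the rate $n^{-1/(1-2\theta)}$. Barakat and Bianchi obtained the same rate for momentum with bounded adaptive step sizes. On convex functions, momentum is known to double this exponent. We prove that real analytic functions need no convexity for this. Started in a fixed neighborhood of a strict local minimizer of any analytic function, the same algorithm, tuned to a budget of $N$ iterations, reaches the accuracy $N^{-2/(1-2\theta)}$ up to logarithms. The result covers unclipped Adam, with hyperparameters that depend only on $N$, and comes with a matching lower bound. When the set of minimizers has arbitrary singularities, the rate is still faster than $N^{-2}$. The proof rests on a Lipschitz strengthening of the KŁ inequality that holds uniformly over all diagonal metrics.

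**Keywords:** Nonconvex optimization, Adaptive gradient methods, Acceleration, Kurdyka-Łojasiewicz inequality.

## 1. Introduction

We are interested in minimizing a smooth nonconvex function $f:\mathbb R^d\to\mathbb R$. The usual tool for describing an algorithm near a degenerate minimum of value $f_*$ is the KŁ inequality $\|\nabla f\|\ge \mathrm{const}\cdot(f-f_*)^{1-\theta}$ (Łojasiewicz, 1963; Kurdyka, 1998). It holds for every real analytic function, including the square and cross-entropy losses of networks with sigmoid, tanh or softplus activations. For $\theta<1/2$, it gives gradient descent the rate $n^{-1/(1-2\theta)}$.

Barakat and Bianchi (2020) extended this rate to momentum methods with coordinatewise adaptive step sizes, such as a clipped version of Adam (Kingma and Ba, 2015). Their bound is the same as that of gradient descent, so it leaves open whether these methods can be faster. The KŁ inequality alone is unlikely to settle the question, since for $\theta=1/2$ it permits no acceleration in the worst case (Yue et al., 2023). We show that analyticity, the usual source of the KŁ inequality, implies a stronger property which does give acceleration.

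**Contributions.**

- We prove that near its minimum, every analytic function admits a *Lipschitz* vector field $V$ with $\langle\nabla f,V\rangle\ge f-f_*$. The Lipschitz constant can be taken to be the same in every diagonal metric.
- We deduce the rate $N^{-2/(1-2\theta)}$, up to logarithms, for the algorithm of Barakat and Bianchi and for unclipped Adam. Here $\theta$ can be any KŁ exponent below $1/2$ if the minimizer is isolated, or isolated up to symmetries. For an arbitrary set of minimizers, the rate holds with some $\theta>0$.
- We show that the doubled exponent is optimal for this algorithm, and that the undoubled one is optimal under the step size bound of Barakat and Bianchi.

Section 2 describes the algorithm and Section 3 reviews earlier work. Section 4 contains the geometric result and Section 5 the convergence rates. Complete proofs are in the Appendix.

## 2. The Momentum Algorithm and the Assumptions

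**Notations.** Products, quotients, roots, logarithms, absolute values and inequalities involving vectors are coordinatewise. The Euclidean norm is $\|\cdot\|$, and $\|x\|_\omega^2=\sum_i\omega_ix_i^2$ for $\omega\in(0,\infty)^d$.

Given $b\in(0,1)$ and step sizes $a_n\in(0,\infty)^d$, the algorithm is

$$
p_{n+1}=(1-b)p_n+b\nabla f(x_n),\qquad x_{n+1}=x_n-a_{n+1}p_{n+1}. \tag{1}
$$

The step sizes may depend on the trajectory in any way. Constant step sizes give the Heavy-ball method (Polyak, 1964). Adam, written without bias correction as in Barakat and Bianchi (2020), corresponds to

$$
a_n=\frac{a}{\epsilon+\sqrt{v_n}},\qquad v_{n+1}=(1-c)v_n+c\nabla f(x_n)^2 . \tag{2}
$$

We write $\ell=\log(1/b)$ and use the Lyapunov function of these authors:

$$
H_n=f(x_n)+K_n,\qquad K_n=\frac1{2b}\langle a_n,p_n^2\rangle .
$$

**Assumption 1.** The function $f$ is real analytic, and $B$ is a closed ball such that $f_*:=\min_Bf<\min_{\partial B}f$.

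A small ball around a strict local minimizer qualifies. So does a large ball if $f$ is coercive. We set

$$
F=f-f_*,\qquad U_t=\{x\in B:F(x)\le t\},\qquad Z=U_0 .
$$

We call $\theta$ a *growth exponent* if $\operatorname{dist}(x,Z)\le CF(x)^\theta$ on $B$ for some $C$. A KŁ exponent valid along $Z$ is a growth exponent, because the KŁ inequality bounds the length of the gradient curve from a nearby point $x$ by $CF(x)^\theta$ (Kurdyka, 1998).

We call $Z$ *transversally isolated* if each of its points has an analytic chart $(y,w)$ in which $F=\varphi(y)$, where $\varphi$ has a strict local minimum at $y=0$. This holds if $Z$ is a point. It also holds if $Z$ is one orbit of a compact group of orthogonal symmetries of $f$. In that case, a chart at $z\in Z$ is $(y,w)\mapsto\exp(w)(z+y)$, with $y$ normal to the orbit and $w$ in a complement of the Lie algebra of the stabilizer.

## 3. Related Works

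**KŁ rates.** The rate $n^{-1/(1-2\theta)}$ is classical for descent methods (Attouch and Bolte, 2009). Barakat and Bianchi (2020) prove it for (1) when $\delta\le a_{n+1}\le\min(a_{\sup},a_n/\alpha)$ and $1-\alpha<b$. Their threshold $a_{\sup}$ is below $2/L$, where $L$ is the Lipschitz constant of $\nabla f$. Barakat and Bianchi (2021) give Łojasiewicz rates for a continuous-time version of Adam.

**Acceleration under geometric conditions.** The exponent $2/(1-2\theta)$ is known for convex functions, through restarts (Nemirovskii and Nesterov, 1985; Roulet and d'Aspremont, 2020) or vanishing damping (Aujol et al., 2019). Nonconvex extensions assume that the gradient is aligned with the direction from a minimizer (Hinder et al., 2020; Hermant, 2026). This already fails in a curved valley (Section 5.1).

Higher-order smoothness gives another route. The method of Carmon et al. (2017) finds an $\varepsilon$-stationary point in $\tilde O(\varepsilon^{-5/3})$ steps. Applied level by level, its bound corresponds to the exponent $3/(2-5\theta)$, which is below $2/(1-2\theta)$ for all $\theta<1/4$.

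**Unbounded step sizes.** Davis et al. (2025) obtain nearly linear convergence with long steps, under fourth-order growth and a constant rank condition. Bai et al. (2026) prove local linear convergence of Adam with $\epsilon=0$ at degenerate minima in one dimension. These rates are faster than ours, but they concern particular singularities.

**Heavy-ball and modified energies.** Heavy-ball does not accelerate uniformly over smooth strongly convex functions (Goujaud et al., 2025). This is compatible with our results, whose constants depend on $f$, as those of all KŁ rates do. Lemma 2 adapts the backward error analysis of symplectic integrators (Benettin and Giorgilli, 1994; Hairer et al., 2006) to varying diagonal step sizes. Such analysis was used in optimization by França et al. (2021), and a related energy is used for strongly convex Heavy-ball in arXiv:2612.10227.

**Lipschitz geometry.** Lipschitz vector fields adapted to analytic singularities go back to Mostowski (1985). We construct ours from the selection theorem of Fefferman and Shvartsman (2018).

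## 4. A Lipschitz Form of the KŁ Property

**Theorem 1.** *Let Assumption 1 hold. There exist $\theta\in(0,1/2)$ and $M,t_0>0$ such that, for every $t\in(0,t_0]$ and every $\omega\in(0,\infty)^d$, some map $V:U_t\to\mathbb R^d$ satisfies, for all $x,y\in U_t$,*

$$
\langle\nabla f(x),V(x)\rangle\ge F(x),\qquad \|V(x)\|\le Mt^\theta,\qquad \|V(x)-V(y)\|_\omega\le M\|x-y\|_\omega. \tag{3}
$$

*Moreover, $\theta$ can be any growth exponent in $(0,1/2)$ in each of the following cases:*

- *(a) $Z$ is a point;*
- *(b) $Z$ is transversally isolated and only $\omega=\mathbf 1$ is required.*

**Sketch of the proof.** The selection theorem reduces (3) to sets of $2^d$ points. If the result failed, it would fail along $2^d$ curves $x^i(t)$ with Puiseux expansions. The operator $t\,\frac{d}{dt}$ multiplies the leading term of such an expansion by a constant. Hence the vectors $2t\,\dot x^i(t)$ satisfy all the constraints, a contradiction. See Appendix A.

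**Interpretation.** At a point where $F(x)=t$, the first two conditions give $\|\nabla f(x)\|\ge F(x)^{1-\theta}/M$, which is the KŁ inequality. The new information is the third condition. It allows $V(x)$ to play the role that $x-x_*$ plays in the analysis of momentum on convex functions.

## 5. Accelerated Convergence Rates

Our step sizes are of order $1/b$ up to logarithms, far above $2/L$, and $H_n$ need not decrease. The following lemma replaces the descent property. Let $\tau_n=\|\log a_{n+1}-\log a_n\|_1$. Fix $t_0\le1/2$ such that $U_{t_0}$ does not meet $\partial B$. Call an index $n$ *admissible* if $x_n\in B$ and $H_n-f_*\le t_0$.

**Lemma 2.** *Let Assumption 1 hold. There exist $h_1,C_1>0$ with the following property. Suppose that $b\le1/3$ and $b\le h\le h_1/\ell$, and that $ba_n\le h^2$ and $a_{n+1}\le a_n/(1-b)$ for all $n$. Then one can attach to each admissible $n$ a number $E_n$ such that*

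$$
\tfrac23(H_n-f_*)\le E_n\le\tfrac43(H_n-f_*). \tag{4}
$$

*If $n$ is admissible and $H_n-f_*\le t_0/2$, then $n+1$ is admissible and*

$$
E_{n+1}\le\big(1+C_1h(b+\tau_n)\big)E_n-bK_n. \tag{5}
$$

The main result follows.

**Theorem 3 (Accelerated rates).** *Let Assumption 1 hold. There exist $\theta\in(0,1/2)$ and $\kappa,C>0$ with the following property. Suppose that $b\le\kappa$, $x_0\in B$, $H_0-f_*\le\kappa$, and that for all $n\ge0$,*

$$
\frac b\kappa\le\delta\le a_n\le a_{\sup}:=\frac{\kappa}{b\,\ell^2},\qquad a_{n+1}\le\frac{a_n}{1-b}. \tag{6}
$$

*Then the iterates of (1) remain in $B$, and*

$$
f(x_n)-f_*\le H_n-f_*\le C\Big(\frac b\delta\Big)^{\frac1{1-2\theta}}\qquad\text{for all } n\ge \frac{C\ell}{b}.
$$

*Moreover, $\theta$ can be any growth exponent in $(0,1/2)$, and in particular any KŁ exponent in that range, in each of the following cases:*

- *(a) $Z$ is a point;*
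- *(b) $Z$ is transversally isolated and $a_n\le2\delta$ for all $n$.*

*The constants depend only on $f$, $B$ and $\theta$.*

For a budget of $N$ iterations, the choice $b=C\log N/N$ and $\delta=a_{\sup}/2$ gives

$$
f(x_N)-f_*=O\Big(\big(\log^2N/N\big)^{\frac2{1-2\theta}}\Big).
$$

Since $\theta>0$, this is $o(N^{-2})$ for every function satisfying Assumption 1.

**Sketch of the proof.** We cut time into windows of length about $1/b$. By (6), the step sizes vary by a bounded factor on a fixed proportion of the windows. On such a window, we take the field $V$ for the current metric and sum $\langle\nabla f(x_n),V(x_n)\rangle$ by parts. This shows that a fixed fraction of the energy is kinetic on average, so (5) removes a fixed fraction of the energy. See Appendix C.

**Corollary 4 (Unclipped Adam).** *Let Assumption 1 hold and fix any learning rate $a>0$. Run (1)–(2) from $p_0=v_0=0$ with*

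$$
b=c=\frac{\log^2N}{N},\qquad \epsilon=\frac{\log^5N}{N}.
$$

*There exist $\theta\in(0,1/2)$ and $\kappa,C,N_0>0$ such that, for all $x_0\in U_\kappa$ and all $n\ge N\ge N_0$,*

$$
f(x_n)-f_*\le C\Big(\frac{\log^7N}{N^2}\Big)^{\frac1{1-2\theta}} .
$$

*If $Z$ is transversally isolated, $\theta$ can be any growth exponent in $(0,1/2)$.*

We now turn to lower bounds. The function $r(t)=\max_{U_t}\operatorname{dist}(\cdot,Z)$ is subanalytic, so $r(t)\sim \mathrm{const}\cdot t^\theta$ as $t\to0$. This $\theta$ is the largest growth exponent.

**Proposition 5 (Optimality).** *Let Assumption 1 hold and suppose that the largest growth exponent $\theta$ is below $1/2$. Let $A>0$. There is $\kappa'>0$ such that, for all large $N$, each of the following statements holds for some $x_0\in B$, with $F(x_0)\to0$ as $N\to\infty$.*

- *(i) Every run from $x_0$ with $ba_n\le A$ and $K_n\le AF(x_0)$ for $n\le N$ satisfies $\min_{n\le N}F(x_n)\ge\kappa' N^{-2/(1-2\theta)}$.*
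- *(ii) Every run from $x_0$ with $\sum_{n=1}^N\|x_n-x_{n-1}\|^2\le AF(x_0)$ satisfies $\min_{n\le N}F(x_n)\ge\kappa' N^{-1/(1-2\theta)}$.*

**Role of the step size bound.** Take $p_0=0$. By (5) and the bound (10) of Appendix C, the runs of Theorem 3 satisfy the hypothesis of (i) for $O(\ell/b)$ iterations. The doubled exponent is therefore optimal in cases (a) and (b). When $f_*$ is the global minimum, the descent lemma of Barakat and Bianchi (2020) gives the hypothesis of (ii). Their exponent is thus optimal under their step size bound with a fixed descent margin, even if $b$ is tuned to $N$.

**Role of adaptivity.** The gain comes from momentum, and Theorem 3 shows that no adaptive rule obeying (6) destroys it. The uniformity in $\omega$ in Theorem 1 is essential here, because Adam's step sizes can differ across coordinates by a factor close to $N$. The tuning in Corollary 4 uses neither $L$ nor $\theta$.

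**Scope.** The results are deterministic and local, although the neighborhood does not shrink with $N$. When $Z$ is not transversally isolated, we prove that some positive $\theta$ works, but not that the KŁ exponent does.

### 5.1 Toy problems

Let $f(x,y)=(y-x^2)^2+x^{10}$, for which $\theta=1/10$. On the parabola $y=3x^2/2$ we have $\langle\nabla f,(x,y)\rangle=-x^4/2+10x^{10}$, which is negative near the origin. So $f$ is not even star-convex near its minimizer. The Lipschitz field
$$V=\big(x/10,\;x^2/5+(y-x^2)/2\big)$$
follows the valley and satisfies $\langle\nabla f,V\rangle=f$. Up to logarithms, the rate improves from $N^{-5/4}$ to $N^{-5/2}$.

Next let $f(W)=\|WW^\top-S\|_F^2$, where $W\in\mathbb R^{m\times k}$ and $S\succeq0$ has rank less than $k\le m$. The minimizers form one orbit of the orthogonal group, and the growth is quartic (Davis et al., 2025). Up to logarithms, the rate improves from $N^{-2}$ to $N^{-4}$.

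## 6. Conclusion

Near a strict local minimizer of any analytic function, momentum with adaptive step sizes squares the KŁ rate of gradient descent, up to logarithms. A Lipschitz vector field, which every analytic function possesses, takes the place of convexity. Two questions remain: whether the KŁ exponent itself is doubled for every singular set of minimizers, and how much time the algorithm spends near saddle points.

## Appendix A. Proof of Theorem 1

### A.1 Tools

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an}$ of globally subanalytic sets. The restrictions of $f$ and $\nabla f$ to $B$ are definable, and so is every set obtained from them by a first-order formula. We use three standard facts (see van den Dries and Miller, 1996).

- **(D1)** Every definable family of nonempty sets has a definable selection.
- **(D2)** A definable function $\phi:(0,1)\to\mathbb R$ either vanishes near $0$ or is given near $0$ by a nonzero convergent Puiseux series. In the second case, if $t^\nu$ is the leading power, then $t\phi'(t)/\phi(t)\to\nu$.
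- **(D3)** Only finitely many leading exponents $\nu$ occur in a definable family of such functions.

We also use Theorem 1.1 of Fefferman and Shvartsman (2018), in the following form.

- **(FS)** Equip $\mathbb R^d$ with a norm, and assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that the restriction of this assignment to any set of at most $2^d$ points has an $M$-Lipschitz selection. Then there is a global $\gamma_dM$-Lipschitz selection, where $\gamma_d$ depends only on $d$.

### A.2 Finite sets of points

Let $k=2^d$. For $\mathbf x=(x^1,\dots,x^k)\in B^k$, let $\Sigma(\mathbf x,M,\rho)$ be the following system in the unknowns $V^1,\dots,V^k\in\mathbb R^d$:

$$
\langle\nabla f(x^i),V^i\rangle\ge F(x^i),\qquad \|V^i\|\le\rho,\qquad |V^i-V^j|\le M|x^i-x^j|\qquad(1\le i,j\le k).
$$

The last inequality is coordinatewise. It therefore implies $\|V^i-V^j\|_\omega\le M\|x^i-x^j\|_\omega$ for every $\omega$.

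**Lemma 6.** *Let $t\mapsto\mathbf x(t)\in(U_t)^k$ be definable on $(0,1)$. Let $P\ge0$ bound the leading exponents of the coordinates of all the differences $x^i(t)-x^j(t)$. Set $V^i(t)=2t\,\dot x^i(t)$. For small $t$, these vectors satisfy the first and third conditions of the system with $M=2P+1$. Moreover, $V^i(t)\to0$, and $\|V^i(t)\|=O(\|x^i(t)-y\|)$ for every fixed $y\in\mathbb R^d$.*

**Proof.** Let $\phi(t)=F(x^i(t))$, so that $0\le\phi(t)\le t$. Either $\phi$ vanishes near $0$, or its leading exponent is at least $1$. In both cases, (D2) gives
$$\langle\nabla f(x^i),V^i\rangle=2t\phi'(t)\ge\phi(t)$$
for small $t$. The coordinates of $x^i-x^j$ are bounded, so their leading exponents lie in $[0,P]$. Then (D2) gives the third condition.

A bounded Puiseux series has no negative power, so $t\dot x^i(t)\to0$. The last claim is (D2) applied to the coordinates of $x^i-y$. ∎

**Lemma 7.** *There exist $\theta\in(0,1/2)$ and $M,t_0>0$ such that $\Sigma(\mathbf x,M,Mt^\theta)$ is solvable for all $t\in(0,t_0]$ and $\mathbf x\in(U_t)^k$. If $Z$ is a point, $\theta$ can be any growth exponent in $(0,1/2)$.*

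**Proof.** Suppose first that $Z=\{x_*\}$, and let $R(\mathbf x)=\max_i\|x^i-x_*\|$. We claim that for some $t_0\in(0,1)$, the system $\Sigma(\mathbf x,1/t_0,R(\mathbf x)/t_0)$ is solvable for every $\mathbf x\in(U_{t_0})^k$.

Otherwise, (D1) gives a definable curve $\mathbf x(t)\in(U_t)^k$ along which $\Sigma(\mathbf x(t),1/t,R(\mathbf x(t))/t)$ is never solvable. For small $t$, this contradicts Lemma 6 with $y=x_*$. Since $R(\mathbf x)\le Ct^\theta$ on $(U_t)^k$ for any growth exponent $\theta$, the claim proves the lemma in this case.

For general $Z$ and real $M\ge1$, define

$$
\rho(t,M)=\inf\{\rho\in(0,1]:\ \Sigma(\mathbf x,M,\rho)\text{ is solvable for all }\mathbf x\in(U_t)^k\},
$$

with $\inf\emptyset=1$. This function is definable and nondecreasing in $t$. Let $\rho_0(M)$ be its limit as $t\to0$.

Suppose that $\rho_0(M)>0$ for every $M$. By (D1), there is a definable map $(t,M)\mapsto\mathbf x(t,M)\in(U_t)^k$ for which $\Sigma(\mathbf x(t,M),M,\rho_0(M)/2)$ is never solvable. By (D3), the number $P$ of Lemma 6 can be chosen independently of $M$. Lemma 6, applied to the curve with $M=2P+1$, then gives a solution for small $t$. This is a contradiction.

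Hence $\rho(t,M)\to0$ for some $M$. By (D2), $\rho(t,M)<t^\theta$ for some $\theta\in(0,1/2)$ and all small $t$. ∎

### A.3 End of the proof

Fix $t\le t_0$ and $\omega$. Equip both $U_t$ and $\mathbb R^d$ with $\|\cdot\|_\omega$. To each $x\in U_t$, assign the compact convex set

$$
\{V\in\mathbb R^d:\ \langle\nabla f(x),V\rangle\ge F(x),\ \|V\|\le Mt^\theta\}.
$$

Lemma 7, with points repeated if necessary, shows that these sets are nonempty and satisfy the hypothesis of (FS). This proves (3), after enlarging $M$ by a factor that depends only on $d$. It also proves case (a).

In case (b), cover the compact set $Z$ by finitely many small charts in which $F=\varphi(y)$. In each chart, $Z=\{y=0\}$, so $\|y\|\le C\varphi(y)^\theta$. Case (a) gives a field $V_\varphi$ on $\{\varphi\le t\}$.

Push the field $(V_\varphi,0)$ forward by the chart. The first condition in (3) is invariant under this operation. The other two hold for $\omega=\mathbf 1$, with a larger constant independent of $t$.

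Finally, combine these fields by a fixed smooth partition of unity on a neighborhood of $Z$. This neighborhood contains $U_t$ for small $t$. The first two conditions are preserved by convex combinations. The third is preserved up to a constant, because the fields are uniformly bounded. ∎

## Appendix B. Proof of Lemma 2

In Appendices B and C, the letter $C$ denotes constants that are independent of $b$, $h$, $\delta$, $N$ and the run.

Let $L$ be a Lipschitz constant of $\nabla f$ on $B$, so large that $x-\nabla f(x)/L\in B$ for all $x\in U_{t_0}$. Then $f_*\le f(x)-\|\nabla f(x)\|^2/(2L)$, that is,

$$
\|\nabla f\|^2\le2LF\quad\text{on }U_{t_0}. \tag{7}
$$

### B.1 Splitting one iteration

Set $u_n=\sqrt{a_n/b}\;p_n$ and $s_n=\sqrt{ba_n}/h\in(0,1]^d$, so that $K_n=\|u_n\|^2/2$. Iteration (1) becomes

$$
\tilde u_n=(1-b)\sqrt{a_{n+1}/a_n}\;u_n,\qquad u_{n+1}=\tilde u_n+hs_{n+1}\nabla f(x_n),\qquad x_{n+1}=x_n-hs_{n+1}u_{n+1}.
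$$

On functions of $(x,u,s)$, consider the Poisson bracket

$$
\{G,G'\}=\sum_is_i\,(\partial_{x_i}G\,\partial_{u_i}G'-\partial_{u_i}G\,\partial_{x_i}G').
$$

With $K=\|u\|^2/2$, define

$$
X=\{f,\cdot\}=\sum_is_i\,\partial_if\,\partial_{u_i},\qquad Y=\{K,\cdot\}=-\sum_is_iu_i\,\partial_{x_i}.
$$

Let $\Phi$ be the time-$h$ flow of $X$ followed by the time-$h$ flow of $Y$. Then
$$(x_{n+1},u_{n+1},s_{n+1})=\Phi(x_n,\tilde u_n,s_{n+1}).$$

### B.2 An almost conserved quantity

Let $\mathcal D=B\times\{\|u\|\le2\}\times[0,1]^d$ and $z=(u,\nabla f(x))\in\mathbb R^{2d}$.

**Bounds on words.** There is $C_0$ such that every word of length $j\ge1$ in $X$ and $Y$, applied to $f$ or $K$, has the form $z^\top Qz$, where the matrix function $Q$ satisfies

$$
\|Q\|+\|DQ\|\le(C_0j)^j\quad\text{on }\mathcal D. \tag{8}
$$

Indeed, $Xf=YK=0$ and $XK=-Yf=\sum_is_iu_i\partial_if$, which has this form. Next, $Xz=A_Xz$ and $Yz=A_Yz$, where the matrices $A_X$ and $A_Y$ are holomorphic and bounded on a complex neighborhood of $\mathcal D$ of some radius $r_0$. Applying $X$ to $z^\top Qz$ replaces $Q$ by $XQ+A_X^\top Q+QA_X$, and similarly for $Y$.

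Shrink the neighborhood by $r_0/j$ for each of the remaining $j-1$ letters, and once more for the derivative $D$. By Cauchy's estimate, each operation costs a factor at most $Cj$. This proves (8).

**The formal invariant.** By the Baker-Campbell-Hausdorff formula, $e^{hX}e^{hY}=\exp(h\{\mathcal G,\cdot\})$ as formal series in $h$, where
$$\mathcal G=\sum_{k\ge0}h^kG_k,\qquad G_0=f+K.$$
In Dynkin's form of the formula, $G_k$ is a linear combination of words of length $k$ applied to $f$ or $K$. The absolute values of its coefficients sum to at most the coefficient of $t^{k+1}$ in $-\log(2-e^{2t})$. That coefficient is at most $5^{k+1}$, as one sees by taking $t=1/5$.

Since $\{\mathcal G,\mathcal G\}=0$, we have the formal identity $e^{hX}e^{hY}\mathcal G=\mathcal G$.

**Truncation.** Let $m=\lceil2\ell\rceil$ and $\widehat H=\sum_{k=0}^mh^kG_k$. As $m+1\le4\ell$, we can choose $h_1$ so that $5C_0(m+1)h\le1/(4e)$. By (8),

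$$
\widehat H=f+K+z^\top\widehat Qz,\qquad \|\widehat Q\|+\|D\widehat Q\|\le5\sum_{k=1}^m(5C_0kh)^k\le Ch\quad\text{on }\mathcal D. \tag{9}
$$

Consider a point with $x\in U_{t_0}$ and $\|u\|\le1$. If $h_1$ is small, the two flow segments defining $\Phi$ stay in $\mathcal D$, and $\|z\|$ at most doubles along them.

In $\widehat H\circ\Phi$, expand each $G_k$ to order $m-k$ along the flow of $Y$, by Taylor's formula. Then expand each resulting $Y^jG_k$ to order $m-k-j$ along the flow of $X$. The polynomial part is

$$
\sum_{i+j+k\le m}\frac{h^{i+j+k}}{i!\,j!}X^iY^jG_k ,
$$

which equals $\widehat H$ by the formal identity.

There are at most $(m+2)^2$ remainders. Each is $h^{m+1}$ times a combination of words of length $m+1$, evaluated on one of the two segments, whose coefficients have total absolute value at most $5^{m+1}$. By (8),

$$
|\widehat H\circ\Phi-\widehat H|\le4(m+2)^2\big(5C_0(m+1)h\big)^{m+1}\|z\|^2\le4e^{-m}\|z\|^2\le4b^2\|z\|^2 .
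$$

### B.3 Friction and change of step size

For admissible $n$, set $E_n=\widehat H(x_n,u_n,s_n)-f_*$ and $z_n=(u_n,\nabla f(x_n))$. We have $\|u_n\|\le1$, and (7) gives $\|z_n\|^2\le C(H_n-f_*)$. Hence (9) implies (4) if $h_1$ is small.

The growth condition on $a_n$ gives $\|\tilde u_n\|^2/2\le(1-b)K_n$. Along the two flow segments, $f+K$ changes by at most $Ch\|z_n\|^2$. So if $H_n-f_*\le t_0/2$ and $h_1$ is small, then $n+1$ is admissible.

The inequality $|\sqrt\lambda-1|\le|\log\lambda|$, valid for $0<\lambda\le2$, gives

$$
\|\tilde u_n-u_n\|\le(b+\tau_n)\|u_n\|,\qquad\|s_{n+1}-s_n\|\le\tau_n .
$$

Together with (9), this yields

$$
\widehat H(x_n,\tilde u_n,s_{n+1})\le\widehat H(x_n,u_n,s_n)-bK_n+Ch(b+\tau_n)\|z_n\|^2 .
$$

Applying $\Phi$ adds at most $4b^2\|z_n\|^2\le4hb\|z_n\|^2$. Since $\|z_n\|^2\le CE_n$, we obtain (5). ∎

## Appendix C. Convergence Rates

### C.1 Proof of Theorem 3

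Take $\theta$, $M$ and $t_0$ from Theorem 1, and decrease $t_0$ so that Lemma 2 applies. Let $h=h_0/\ell$. The constant $h_0\le h_1$ will be chosen small, and then $\kappa\le h_0^2$ will be chosen small. In particular, $b\le h$, $ba_n\le h^2$ and $b\le a_n\le1/b$.

**Step 1: variation of the step sizes.** Let $T=\lceil1/b\rceil$. The $j$-th window runs from $jT$ to $(j+1)T$. Set

$$
\lambda_j=\sum_{n=jT}^{(j+1)T-1}(b+\tau_n).
$$

Each coordinate of $\log a_n$ stays in an interval of length $2\ell$ and increases by at most $2b$ per iteration. Its total variation over $n$ iterations is thus at most $4bn+2\ell$. Since $bT\le2$, any $J$ consecutive windows satisfy

$$
\sum_j\lambda_j\le10d\,(J+\ell). \tag{10}
$$

Call a window *good* if $\lambda_j\le20d$. By (10), at least $(J-\ell)/2$ of any $J$ consecutive windows are good. We require that $\exp(30dC_1h_0)\le2$.

**Step 2: an arbitrary window.** Let $m=jT$ be admissible, with $E:=E_m\le t_0/6$. For $m\le n\le m+T$, let

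$$
\Pi_n=\prod_{i=m}^{n-1}\big(1+C_1h(b+\tau_i)\big).
$$

By (10), $1\le\Pi_n\le e^{C_1h\lambda_j}\le2$. Lemma 2 and induction on $n$ show that all indices of the window are admissible, with

$$
E_n\le2E,\qquad H_n-f_*\le3E,\qquad \frac{E_{n+1}}{\Pi_{n+1}}\le\frac{E_n}{\Pi_n}-\frac b2K_n, \tag{11}
$$

where the last inequality is for $n<m+T$.

**Step 3: a good window.** We show that there are $C_2>0$ and $\eta\in(0,1/2]$, independent of $h_0$ and $\kappa$, with the following property. If the window in Step 2 is good and $E\ge E_*:=C_2(b/\delta)^{1/(1-2\theta)}$, then

$$
E_{m+T}\le(1-\eta)\,e^{C_1h\lambda_j}E. \tag{12}
$$

This is clear if $E_{m+T}/\Pi_{m+T}\le E/2$. Otherwise, (11) gives $E_n\ge E/2$ throughout the window. By (4), we then have $F(x_n)+K_n\ge E/3$.

Let $V$ be the field of Theorem 1 for $t=3E$ and $\omega=1/(ba_m)$. In case (b), the coordinates of $\omega$ differ by a factor at most $2$, so the Euclidean field serves after enlarging $M$. Write $V_n=V(x_n)$ and $q_n=p_n/b$.

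As the window is good, $a_m/\Lambda\le a_n\le\Lambda a_m$ with $\Lambda=e^{20d}$. Therefore

$$
\|q_n\|_{1/\omega}^2\le2\Lambda K_n,\qquad\|x_n-x_{n-1}\|_\omega^2\le2\Lambda K_n,\qquad\|V_n\|_\omega\le\frac{M(3E)^\theta}{\sqrt{b\delta}} .
$$

We have $\nabla f(x_n)=q_{n+1}-q_n+bq_n$. The first condition in (3) and summation by parts give

$$
\begin{aligned}
\sum_{n=m}^{m+T-1}F(x_n)\le{}&\langle q_{m+T},V_{m+T-1}\rangle-\langle q_m,V_m\rangle+b\sum_{n=m}^{m+T-1}\langle q_n,V_n\rangle\\
&-\sum_{n=m+1}^{m+T-1}\langle q_n,V_n-V_{n-1}\rangle .
\end{aligned}
$$

The norms $\|\cdot\|_\omega$ and $\|\cdot\|_{1/\omega}$ are dual. Since $K_n\le3E$ and $bT\le2$, the terms on the first line total at most
$$\frac{CE^{\theta+1/2}}{\sqrt{b\delta}}\le CT\sqrt{b/\delta}\,E^{\theta+1/2}.$$
By the Lipschitz condition in (3), each term of the last sum has absolute value at most $2\Lambda MK_n$. Adding $\sum K_n$ to both sides, we obtain

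$$
\frac{TE}3\le(1+2\Lambda M)\sum_{n=m}^{m+T-1}K_n+CT\sqrt{b/\delta}\;E^{\theta+1/2}.
$$

If $C_2$ is large, the condition $E\ge E_*$ makes the last term at most $TE/6$. As $bT\ge1$, it follows that
$$\frac b2\sum_{n=m}^{m+T-1} K_n\ge \frac{E}{12(1+2\Lambda M)}.$$
Summing the last inequality of (11) proves (12).

**Step 4: consecutive windows.** Consider $J$ consecutive windows that satisfy the hypothesis of Step 2 and all start with energy at least $E_*$. By (10), (11) and (12), they multiply the energy by at most

$$
\exp\big(10dC_1h(J+\ell)\big)\,(1-\eta)^{\max(0,\,J-\ell)/2}.
$$

If $J\le2\ell$, this factor is at most $2$. If $J\ge2\ell$, it is at most $\exp(15dC_1hJ-\eta J/4)$, which is at most $e^{-\eta J/8}$ once $h_0$ is small.

Choose $\kappa$ so that the index $0$ is admissible and $\max(E_0,E_*)\le t_0/24$. We prove by induction that Step 2 applies to every window. Suppose that it applies to windows $0,\dots,j-1$.

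- If all of them start with energy at least $E_*$, then $E_{jT}\le2E_0$. If moreover $j\ge2\ell$, then $E_{jT}\le e^{-\eta j/8}E_0$.
- Otherwise, the last window that starts below $E_*$ ends below $2E_*$, and hence $E_{jT}\le4E_*$.

In both cases $E_{jT}\le t_0/6$, which completes the induction. In particular, all iterates lie in $B$.

For $j\ge C\ell$ with $C$ large, we have
$$e^{-\eta j/8}\le b^{2/(1-2\theta)}\le(b/\delta)^{1/(1-2\theta)},$$
because $\delta\le1/b$. The bound $H_n-f_*\le3E_{jT}$ on the $j$-th window finishes the proof. ∎

### C.2 Proof of Corollary 4

Since $v_{n+1}\ge(1-b)v_n$, we have $a_{n+1}\le a_n/(1-b)$. Also $a_n\le a/\epsilon=a/(b\log^3N)$, which is below $a_{\sup}$ for large $N$. Only the lower bound on $a_n$ needs work. Let $\theta_0$ be the exponent in the general case of Theorem 3, and let $\sigma=1/(1-2\theta_0)>1$.

**First round.** Let $G=\max_B\|\nabla f\|$ and $\delta_0=a/(1+G)$. Theorem 3 applies to the variant of Adam that uses the step sizes $\max(a_n,\delta_0)$. Its iterates stay in $B$, so $v_n\le G^2$ and $a_n\ge\delta_0$. The variant therefore coincides with Adam. We get $H_n-f_*\le Cb^\sigma$ after $O(\ell/b)$ iterations.

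**Further rounds.** Suppose that $H_n-f_*\le Cb^\nu$ for all $n\ge n_1$, with $\nu>0$. By (7),

$$
v_n\le G^2(1-b)^{n-n_1}+Cb^\nu\le C'b^\nu\qquad\text{for }n\ge n_1+\nu\ell/b .
$$

If $\nu<2$, then $\epsilon\le b^{\nu/2}$ for large $N$, so $a_n\ge b^{-\nu/2}/C$ from that time on. Apply Theorem 3 with this time as the origin. After $O(\ell/b)$ more iterations, the exponent $\nu$ is replaced by $\sigma(1+\nu/2)>\sigma\nu$. After a number of rounds that depends only on $\sigma$, we reach some $\nu\ge2$.

**Last round.** After $O(\ell/b)$ more iterations, $\sqrt{v_n}\le Cb\le\epsilon$. Hence $\delta\le a_n\le2\delta$ with $\delta=a/(2\epsilon)$. Apply Theorem 3 once more, using case (b) if $Z$ is transversally isolated. Since $b/\delta=2\log^7N/(aN^2)$, this gives the announced bound.

The total number of iterations used is $O(\ell/b)=O(N/\log N)$, which is at most $N$ for large $N$. ∎

### C.3 Proof of Proposition 5

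For small $t$, choose $x_0\in U_t$ with $\operatorname{dist}(x_0,Z)=r(t)$. Every point $x$ with $\|x-x_0\|\le r(t)/2$ lies in $B$ and is at distance at least $r(t)/2$ from $Z$. The growth inequality then gives $F(x)\ge t/C$. It remains to choose $t$ so that the first $N$ iterates stay within $r(t)/2$ of $x_0$.

In case (i), $\|x_n-x_{n-1}\|^2\le2AK_n\le2A^2t$. Thus $\|x_n-x_0\|\le NA\sqrt{2t}$ for $n\le N$. This is at most $r(t)/2$ when $t$ is a small multiple of $N^{-2/(1-2\theta)}$.

In case (ii), the Cauchy-Schwarz inequality gives $\|x_n-x_0\|\le\sqrt{NAt}$. This is at most $r(t)/2$ when $t$ is a small multiple of $N^{-1/(1-2\theta)}$. ∎
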